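# Competitive Analysis of Thompson Sampling for Sleeping Bandits: Every Sleeping Arm Doubles the Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sleeping bandit, an algorithm that passes over the best available arm also loses an observation of that arm, which it may need later. We ask what these lost observations cost. We count suboptimal pulls under independent priors, and compare with the best policy that knows the availability sequence. When no arm sleeps, Thompson Sampling is known to be within a factor 2 of this policy. We show that when up to $s$ arms sleep at a time, its worst-case ratio lies between $2^{s+2}-2$ and $2^{s+2}-1$. For $K$ arms offered two at a time, the ratio is exactly $2^K-2$. One rejection step in the sampler lowers the ratio to $\mathcal O(s^2)$, and we prove that this order is optimal when availability may react to the algorithm.

## 1 INTRODUCTION

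In the *sleeping multi-armed bandit* (SMAB) problem, each of $K$ arms has an unknown reward distribution, and each round offers only some of the arms. An algorithm makes a *suboptimal pull*, or *mistake*, whenever it does not choose the best arm on offer.

Chatterjee et al. (2017) bound the regret of Thompson Sampling for this problem by counting suboptimal pulls. Their central lemma says that the number of pulls of an arm does not fall too far behind the number of rounds in which that arm was the best available one. We ask what this lag costs, relative to a policy that avoids it.

In the classical problem, only the best arm can lag in this sense, and catching up on it causes no mistakes. There, Thompson Sampling makes at most twice as many mistakes as the Bayes-optimal policy (Sellke and Valiant, 2026). With sleeping arms, today's best arm may be inferior tomorrow, so a missed pull becomes a debt. Repaying the debt displaces a better arm, which inherits it. Postponing repayment enlarges the debt if the neglected arm is in fact the best. Thompson Sampling is exposed to these two risks equally, and we show that its expected debt can double with every additional arm.

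**Our contributions**

- We determine the competitive ratio of Thompson Sampling to within an additive 1, and exactly when arms are offered in pairs. It is exponential in the number $s$ of sleeping arms and does not depend on the horizon (Theorem 1).
- We give a variant with ratio at most $(2s+3)^2$, and show that every algorithm has ratio $\Omega(s^2)$ under adaptive availability (Theorem 2).
- We show that no algorithm has a ratio independent of $s$, even for Bernoulli rewards and availability fixed in advance (Theorem 3).

## 2 RELATED WORK

Kleinberg et al. (2010) gave logarithmic upper and lower regret bounds for SMAB. Chatterjee et al. (2017) analyzed Thompson Sampling (Thompson, 1933) in this model, and Huang et al. (2026) proved worst-case bounds for a Gaussian version in sleeping semi-bandits. These works compare the algorithm with an oracle that knows the means.

The comparison with the Bayes-optimal number of mistakes is due to Guha and Munagala (2014), who proved the factor 2 for two arms. Sellke and Valiant (2026) proved it for any number of independent arms, all permanently available. They simulate the competing policy with a delay and exchange unobserved arms between two posterior draws. Our key lemma also exploits the symmetry of two draws. A delayed action, however, may no longer be available in our setting, and we handle this with a potential that weights debts by rank.

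Our adaptive model follows the adaptive online adversary of Ben-David et al. (1994). Two of our lower bounds use the secret sharing scheme of Shamir (1979). Making posterior samples optimistic is an established idea (May et al., 2012; Agrawal and Jia, 2017), and our variant is of that kind.

## 3 PRELIMINARIES

### 3.1 THE MODEL

Each arm $i\in[K]$ has a reward distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. The $\nu_i$ are drawn independently from known priors, and the means are almost surely distinct. Each arm has a *tape* of i.i.d. draws from $\nu_i$, and a player's $n$-th pull of the arm returns the $n$-th entry.

In round $t\le T$, the algorithm sees a nonempty set $A_t$ and pulls $i_t\in A_t$. It may know the prior, $T$ and $s$, but not the future sets. We require $K-|A_t|\le s$ in every round with $|A_t|\ge2$. Thus $s=K-2$ is no restriction.

**Table 1: Notation**

| Notation | Definition |
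|---|---|
| $i_t^*$ | Arm of largest mean in $A_t$. |
| $r_i$ | Rank of $\mu_i$ among all $K$ means (1 is best). |
| $H_t$ | The algorithm's pulls and rewards before round $t$. |
| $n_{i,t}$ | The algorithm's pulls of arm $i$ before round $t$. |
| $M(\cdot)$ | Expected number of mistakes, averaged also over the prior. |

The algorithm is compared with a *rival*, who faces the same sets and does not know the means.

- Under *fixed availability*, the sequence $(A_t)$ is chosen in advance. The rival is any policy that knows the sequence and learns from its own rewards.
- Under *adaptive availability*, $A_t$ is a function of $H_t$. The rival knows this function, and may use $H_t$ as well as its own past rewards.

Let $\rho_s^{\rm fix}(\mathrm{ALG})$ and $\rho_s^{\rm ad}(\mathrm{ALG})$ be the least $\rho$ such that $M(\mathrm{ALG})\le\rho\,M(\text{rival})$ for all $K$, $T$, priors, availabilities and rivals of the respective kind. Clearly $\rho_s^{\rm fix}\le\rho_s^{\rm ad}$. By conditioning on its random seed, we may assume that the rival is deterministic.

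### 3.2 THOMPSON SAMPLING AND A VARIANT

Given $H_t$, the arms remain independent. Thompson Sampling (TS) draws the available means from their posteriors and pulls the arm with the largest draw. For Bernoulli rewards and uniform priors, this is the algorithm TS-SMAB of Chatterjee et al. (2017).

Our variant accepts a draw only if its maximum is in the top $1/\gamma$ fraction of its own distribution. With $\mu^*=\max_{i\in A_t}\mu_i$, put
$$U_t(x,\xi)=\mathbb P(\mu^*<x\mid H_t)+\xi\,\mathbb P(\mu^*=x\mid H_t).$$

**Algorithm 1: TAIL-TS**

```
Set γ = 2(s+1).
for t = 1 to T do
    Observe A_t.
    repeat
        Draw θ_i from the posterior of μ_i for each i in A_t.
        Draw ξ uniformly from [0,1].
    until U_t(max θ_i, ξ) > 1 − 1/γ
    Pull argmax θ_i and update that arm's posterior.
end
```

The tested quantity is uniform on $[0,1]$, so each draw is accepted with probability $1/\gamma$.

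## 4 COMPETITIVE ANALYSIS

We begin with the main result.

**Theorem 1.** *For every $s\ge0$,*
$$2^{s+2}-2\le\rho_s^{\rm fix}(\mathrm{TS})\le\rho_s^{\rm ad}(\mathrm{TS})\le2^{s+2}-1 .$$
*If at most two arms are available in each round, both ratios equal $2^{s+2}-2$. The lower bound needs only $K=s+2$ arms.*

**Corollary 1.** *For $K\ge2$ arms and unrestricted availability, the competitive ratio of TS lies in $[2^K-2,\,2^K-1]$. It equals $2^K-2$ when arms are offered in pairs.*

For comparison, the following is known. It is sharper than our general upper bound when no arm ever sleeps.

**Proposition 1** (Sellke and Valiant, 2026)**.** *If $A_t=[K]$ for all $t$, then $M(\mathrm{TS})\le2M(\pi)$ for every policy $\pi$.*

The exponential growth can be avoided, but some growth cannot.

**Theorem 2.** *We have $\rho_s^{\rm ad}(\text{TAIL-TS})\le(2s+3)^2$. Every algorithm satisfies $\rho_s^{\rm ad}\ge\lfloor s/3\rfloor^2/360$.*

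**Theorem 3.** *Even for Bernoulli rewards with at most two possible means per arm, every algorithm satisfies $\rho_s^{\rm fix}\ge s+1$, and $\rho_s^{\rm fix}(\mathrm{TS})\ge2(s+1)$.*

The upper bounds are proved next, and the lower bounds in Section 5.

### 4.1 PROOF OF THE UPPER BOUNDS (THEOREMS 1 AND 2)

The proofs rest on a lemma about one round. Let $\omega_1,\dots,\omega_K$ be independent, where $\omega_i$ determines $\mu_i$, and fix a set $A$ with $K-|A|\le s$.

An *inspection* is a deterministic procedure that opens arms one at a time, whether or not they belong to $A$. It sees $\omega_i$ on opening arm $i$, and chooses each step from what it has seen. It ends by naming an opened arm $k\in A$.

Let $B$ be the set of opened arms and $I$ the best arm of $A$. Let $J$ be the arm pulled by the algorithm when its posterior is the law of $\omega$, so that $J$ is independent of $\omega$. For a function $g\ge0$ and a constant $\Lambda$, put
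$$F=\Lambda\mathbf 1\{k\ne I\}-\mathbf 1\{J\ne I\}-g(r_k)+g(r_J)\mathbf 1\{J\in B\}.$$

**Lemma 1** (One-round inequality)**.** *Every inspection satisfies $\mathbb E[F]\ge0$ in each of the following cases.*

*(a) The algorithm is TS, $g(r)=2^{\min(r,s+2)}-2$ and $\Lambda=2^{s+2}-1$.*

*(b) The algorithm and $g$ are as in (a), $|A|=2$ and $\Lambda=2^{s+2}-2$.*

*(c) The algorithm is TAIL-TS, $g(r)=2\min(r-1,s+1)$ and $\Lambda=\gamma^2+\gamma+2$.*

*Proof of the upper bounds.* Let the rival move first in each round. Keep counters $\bar n_i$, initially zero. When the rival pulls $k_t$ in round $t$, set
$$\bar n_{k_t}\leftarrow\max(\bar n_{k_t},n_{k_t,t})+1 .$$
Each $\bar n_i$ is nondecreasing and is at least the rival's number of pulls of $i$.

The *debt* $D_i$ is the positive part of $\bar n_i$ minus the algorithm's current number of pulls of $i$. Let $B_t=\{i:\bar n_i>n_{i,t}\}$, evaluated after the rival's move in round $t$. That move raises $D_{k_t}$ by one, so $k_t\in B_t$. The algorithm's move lowers $D_{i_t}$ by one if $i_t\in B_t$, and otherwise changes no debt. Hence, in round $t$, the potential $\Phi=\sum_ig(r_i)D_i$ changes by
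$$g(r_{k_t})-g(r_{i_t})\mathbf 1\{i_t\in B_t\}.$$

Condition on $H_t$, and let $\omega_i$ consist of $\nu_i$ and the tape of arm $i$ after entry $n_{i,t}$. These are independent. Replay the rival's moves in rounds $1,\dots,t$, and open arm $i$ as soon as $\bar n_i$ exceeds $n_{i,t}$. Every reward needed for the replay is either recorded in $H_t$ or belongs to an opened arm. The replay is therefore an inspection that opens $B_t$ and names $k_t$.

Lemma 1 now gives $\mathbb E[F]\ge0$ in each round with $|A_t|\ge2$. In the other rounds $F=0$. Summing over $t$,
$$\Lambda M(\text{rival})-M(\mathrm{ALG})\ge\mathbb E[\Phi_{\rm final}]\ge0 .$$
Finally, $\gamma^2+\gamma+2\le(\gamma+1)^2=(2s+3)^2$. □

### 4.2 PROOF OF KEY LEMMA (LEMMA 1)

*Proof of (a).*

**Step 1: Reduction to fair signs.** The arm $J$ is the best arm of $A$ in an independent copy $\omega'$ of $\omega$. Generate the two copies as follows. For each $i\in A$, draw two versions $\omega_i^+,\omega_i^-$, labeled so that their means satisfy $x_i^+\ge x_i^-$. Toss a fair sign $\sigma_i$, and set $\omega_i=\omega_i^{\sigma_i}$ and $\omega_i'=\omega_i^{-\sigma_i}$.

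Let $z=\max_{i\in A}x_i^-$, attained by arm $c$. Call $i\in A$ a *contender* if $x_i^+\ge z$; in particular, $c$ is one. Label the contenders $1,\dots,L$ in decreasing order of $x_i^+$, and condition on everything except their signs. Then $I$ is the first contender with sign $+$, or $c$ if there is none. Likewise, $J$ is the first contender with sign $-$, or $c$ if there is none.

**Step 2: Removing the ranks.** Let $a\le s$ be the number of sleeping arms with mean above $z$, and put $w=2^{a+1}-1$. Since $\mu_I\ge z$, we have $r_I\le a+1$, and so $g(r_I)+1\le w$. An available arm $j\ne I$ with $\sigma_j=-$ lies below these $a$ arms and below $I$, so $g(r_j)\ge2w$.

Because $\Lambda\ge g+1$, we have $F\ge0$ when $J=I$, and
$$F\ge2w\,\mathbf 1\{J\in B,\ \sigma_J=-\}-w\,\mathbf 1\{I\in B\}\quad\text{when }J\ne I. \tag{1}$$

**Step 3: Counting records.** Let $R_v$ be the event that contender $v$ is opened and no contender with a smaller label is opened before it. This event depends only on $\sigma_{v+1},\dots,\sigma_L$. Define
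$$N=\sum_{v=1}^L\mathbf 1\{R_v,\ \sigma_u=-\text{ for all }u<v\},$$
$$G=\sum_{v=1}^L\mathbf 1\{R_v,\ \sigma_u=+\text{ for all }u<v,\ \sigma_v=-\}.$$
Then $\mathbb E[N]=\sum_v2^{1-v}\,\mathbb P(R_v)=2\,\mathbb E[G]$.

Only $v=J$ can contribute to $G$, so $G\le\mathbf 1\{J\in B,\sigma_J=-\}$. If $I\in B$, the opened contender with the smallest label contributes to $N$. By (1), therefore, $F\ge w(2G-N)$ whenever $J\ne I$.

**Putting it all together.** We have shown that
$$\mathbb E[F]\ge-w\,\mathbb E\big[(2G-N)\mathbf 1\{J=I\}\big].$$
The event $J=I$ is empty unless $c=1$, in which case it consists of the two constant sign vectors. It suffices to show that $2G-N$ has a nonpositive sum over these two vectors.

If no contender is opened, both terms vanish. Otherwise, the first contender $u$ to be opened does not depend on the signs.

- If $u=1$, then $2G-N$ equals $-1$ at the all-plus vector and $1$ at the all-minus vector.
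- If $u>1$, then $G=0$ at the all-plus vector. At the all-minus vector, $N\ge1+\mathbf 1\{R_1\}\ge2G$. □

*Proof of (b).* Condition on the sleeping arms. This fixes the first available arm $u$ that is opened. Let $a(x)$ count the sleeping arms with mean above $x$, and put $\phi=2^{a(\mu_u)+1}-1$. There are three cases.

- If $J=I$, then $F\ge0$.
- If $J=u\ne I$, then $r_u=a(\mu_u)+2>r_I$. For $k=I$ we get $F=g(r_u)-g(r_I)-1\ge\phi$. For $k=u$ we get $F=\Lambda-1\ge\phi$.
- If $I=u\ne J$, then $F\ge-g(r_u)-1=-\phi$ for $k=u$, and $F=\Lambda-1>0$ for $k=J$.

Thus $F\ge\phi\,(\mathbf 1\{J=u\}-\mathbf 1\{I=u\})$. Since $J$ is independent of $\phi$ and is distributed as $I$,
$$\mathbb E[F]\ge-\operatorname{Cov}\big(\phi,\ \mathbb P(I=u\mid\mu_u)\big).$$
The first argument is nonincreasing in $\mu_u$ and the second is nondecreasing, so the covariance is at most zero. □

*Proof of (c).* Since $r_I\le s+1$, we have $g(r_I)\le\gamma-2$, and $g(r_J)\ge g(r_I)+2$ when $J\ne I$. If $k\ne I$, then $F\ge\Lambda-1-\gamma=\gamma^2+1$. In all cases,
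$$F\ge\mathbf 1\{J\ne I\}+\gamma^2\mathbf 1\{k\ne I\}-\gamma\mathbf 1\{k=I,\ J\notin B\}. \tag{2}$$
Let $\theta$ be the accepted draw. On the last event in (2) we have $J\ne I$, so almost surely $\theta_J\ne\mu_I$. We bound the two possibilities separately.

If $\theta_J>\mu_I=\mu_k$, then some $j\in A\setminus B$ has $\theta_j>\mu_k$. The law of $\theta$ is at most $\gamma$ times the posterior. Moreover, given the transcript of the inspection, the unopened arms keep their posterior law. This possibility therefore has probability at most
$$\gamma\,\mathbb P(\exists j\in A\setminus B:\mu_j>\mu_k)\le\gamma\,\mathbb P(k\ne I).$$

If $\mu_I>\theta_J$, then the true means, with a fresh $\xi$, also pass the acceptance test. They pass with probability $1/\gamma$, and given that they do, they form an independent copy $\theta'$ of $\theta$. Let $J'$ be the maximizer of $\theta'$. By symmetry and a union bound,
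$$\mathbb P(J\ne I,\ \mu_I>\theta_J)\le\frac{\mathbb P(J\ne J')}{2\gamma}\le\frac{\mathbb P(J\ne I)}{\gamma}.$$
Substituting both bounds into (2) gives $\mathbb E[F]\ge0$. □

## 5 LOWER BOUNDS

We use two tools. First, under TS the arms $i_t$ and $i_t^*$ are i.i.d. given $H_t$. Comparing their indices,
$$M(\mathrm{TS})=2\sum_t\mathbb P(i_t<i_t^*). \tag{3}$$

Second, a *lock system* gives each arm an independent hidden state from a finite set. The state determines a positive integer *value* and some *bits*, and no two arms share a possible value. Each bit has a threshold $m$ and is revealed to a player by that player's $m$-th pull of the arm. Nothing else is revealed.

**Lemma 2.** *For a fixed horizon, a lock system can be realized in the model of Section 3.1, with means ordered as the values, outside an event of arbitrarily small probability that is independent of the states.*

*Proof.* Let $V$ bound the values, let $P$ be a prime, and let $0<\delta<1$. For a bit $\beta$ with threshold $m$, draw a polynomial $f_\beta$ over $\mathbb F_P$ of degree at most $m-1$. Its coefficient of $x^{m-1}$ is $\beta$, and its other coefficients are independent and uniform.

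With probability $\delta$, a pull returns the arm's value divided by $V$. Otherwise it draws $x\in\mathbb F_P$ uniformly and returns an injective encoding of $(x,(f_\beta(x))_\beta)$ in $[0,\delta/(2V)]$. The means are then ordered as the values.

Except with probability at most $K(T\delta+T^2/P)$, the first $T$ entries of each tape are encodings with distinct points $x$. Evaluations at fewer than $m$ distinct points are uniform whatever $\beta$ is. Evaluations at $m$ or more points determine $\beta$, and their likelihood depends on the state only through $\beta$. □

No player makes more than $T$ mistakes, so we may compute in the lock system with an arbitrarily small error.

### 5.1 PROOF OF THE LOWER BOUND IN THEOREM 1

**Outline of the proof.** The rival spends one mistake on a pull of arm 1, which TS omits. Every pair $i<j$ is then offered for a long block. If arm $i$ loses, TS repays its debt and passes it to $j$. If arm $i$ wins, which is rare, the debt grows in inverse proportion to the probability of winning. In expectation, arm $i$ both passes on its debt and keeps it.

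**Step 1: The instance.** Let $K=s+2$, and let $1/\varepsilon$ be a large integer. Put $S_1=m_{1,2}=1$. For $j=2,\dots,K$ in turn and all $i<j$, define
$$S_j=\sum_{i<j}m_{i,j},\qquad q_j=\frac{\varepsilon^2}{S_j},\qquad L_{i,j}=\frac{S_i}{\varepsilon q_j},$$
$$m_{i,j+1}=m_{i,j}+L_{i,j},\qquad m_{j,j+1}=\sum_{i<j}L_{i,j}.$$
Set $q_{K+1}=0$. For $j\ge2$ we then have $q_{j+1}\le\varepsilon q_j$ and $q_{j+1}m_{j,j+1}\le\varepsilon^2$.

Arm $i$ has a level $\ell_i\in\{i,\dots,K\}$, with $\mathbb P(\ell_i\ge j)=q_j$ for $j>i$. Its value is $K\ell_i-i$. Thus, for $i<j$, arm $i$ beats arm $j$ exactly when $\ell_i\ge\ell_j$. The bit $\mathbf 1\{\ell_i\ge j\}$ has threshold $m_{i,j}$.

The first round offers $\{1,K\}$. Phases $j=2,\dots,K$ follow. Phase $j$ consists of blocks $(1,j),\dots,(j-1,j)$, and block $(i,j)$ offers $\{i,j\}$ for $L_{i,j}$ rounds.

**Step 2: The rival.** The rival pulls arm 1 first. Throughout block $(i,j)$, it pulls $i$ if it has already learned that $\ell_i\ge j$, and otherwise pulls $j$.

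Suppose that $\ell_h<i$ for all $h<i$. Then the rival has $m_{i,i+1}$ pulls of $i$ before phase $i+1$. If also $\ell_i\ge j$, induction over the phases shows that it has $m_{i,j}$ pulls of $i$ before phase $j$.

Hence the rival errs in block $(i,j)$ only if $\ell_j>j$, or if $\ell_i\ge j$ and $\ell_h\ge i$ for some $h<i$. Its expected number of mistakes there is at most $\varepsilon^2+(i-1)\varepsilon$. Therefore
$$M(\text{rival})\le1+K^3\varepsilon .$$

**Step 3: A simplified sampler.** Consider the policy that pulls $K$ first and, in block $(i,j)$, pulls $i$ with the posterior probability of $\{\ell_i\ge j\}$. Before every round of phase $j$, all bits of arm $j$ are still locked. So TS gives each action at least $1-q_{j+1}$ times the probability that this policy gives it. Including the first round, every joint outcome of levels and pulls is at least $1-K\varepsilon^2$ times as likely under TS.

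From now on, expectations refer to the simplified policy. Let $X_{i,j}$ be the number of pulls of $i$ in block $(i,j)$ if $\ell_i=j-1$, and zero otherwise. These pulls have $i_t<i_t^*$, so (3) gives
$$M(\mathrm{TS})\ge2(1-K\varepsilon^2)\sum_{i<j}\mathbb E[X_{i,j}]. \tag{4}$$

**Step 4: An arm keeps its expected debt.** Let $Z_1=1$. For $i\ge2$, let $Z_i$ count the rounds of phase $i$ in which $i$ is not pulled. This variable is independent of $\ell_i$, and an arm $i<K$ enters phase $i+1$ exactly $Z_i$ pulls short of $m_{i,i+1}$. We claim that, for $j>i$ and $z\le S_i$,
$$\mathbb E[X_{i,j}\mid Z_i=z]\ge(1-\varepsilon)(1-\sqrt{2\varepsilon})\,z. \tag{5}$$

Assume $z\ge1$. Put $Q_i=1$, $W_i=z$, and $Q_k=q_k$ for $k>i$. Let $W_k$ be a sum of $W_{k-1}$ independent geometric variables on $\{1,2,\dots\}$ with success probability $Q_k/Q_{k-1}$. These variables represent the policy's coin tosses, and are independent of $\ell_i$.

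Suppose that arm $i$ enters block $(i,k)$ short of $m_{i,k}$ by $W_{k-1}$ pulls, with exactly $\ell_i\ge k-1$ known. Unlocking the next bit takes $W_k$ rounds. If $W_k\le L_{i,k}$ and $\ell_i\ge k$, then $i$ is pulled for the rest of the block, and it ends $W_k$ pulls short of $m_{i,k+1}$. Consequently, $X_{i,j}=W_{j-1}$ whenever $\ell_i=j-1$ and the event
$$E=\{W_k\le L_{i,k}\text{ for all }i<k\le K\}$$
holds.

The sequence $Y_k=Q_kW_k$ is a nonnegative martingale with mean $z$. Its increments have conditional variance $Y_{k-1}(Q_{k-1}-Q_k)$, so $\mathbb E[Y_k^2]\le z^2+z\le2z^2$. The event $E$ fails only if some $Y_k$ exceeds $S_i/\varepsilon$. By the maximal inequality, this has probability at most $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y_{j-1}\mathbf 1_E]\ge(1-\sqrt{2\varepsilon})\,z .$$
Since $\mathbb P(\ell_i=j-1)\ge(1-\varepsilon)Q_{j-1}$, this proves (5).

**Putting it all together.** Let $d_j=\mathbb E[Z_j\mathbf 1\{Z_j\le S_j\}]$, so that $d_1=1$. If $\ell_i<j$, arm $i$ is pulled at most $m_{i,j}$ times in block $(i,j)$. It follows that $\sum_{i<j}X_{i,j}\le\min(Z_j,S_j)$ and $\mathbb P(Z_j>S_j)\le Kq_j$. Using (5), as $\varepsilon\to0$,
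$$d_j+K\varepsilon^2\ \ge\ \sum_{i<j}\mathbb E[X_{i,j}]\ \ge\ (1-o(1))\sum_{i<j}d_i .$$
By induction, the middle sum is at least $2^{j-2}-o(1)$ for each $j\ge2$. Then (4) yields $M(\mathrm{TS})\ge2^K-2-o(1)$, while $M(\text{rival})\le1+o(1)$. □

### 5.2 PROOF OF THE LOWER BOUND IN THEOREM 2

**Outline of the proof.** Repaying debts at once avoids the doubling above. We therefore interrupt the repayment, so that the algorithm cannot tell which arm has inherited its debt. Whatever it does next, the expected debt grows by a fraction of order $\eta$. The rival pays only a fraction of order $\eta^2$.

**Step 1: The instance.** Let $n=\lfloor s/3\rfloor\ge1$ and $K=3n+2$. Put
$$\bar d=2^{n+1},\quad q=\frac1{6nK\bar d},\quad L=\frac{n^4\bar d}q,\quad T=5LK,\quad \eta_e=\frac2{e+4},\quad p_e=\frac{\eta_e}{1-\eta_e}.$$
For each stage $e\le n$ there are three arms.

- Arm $a_e$ has value $5e+4$ (*high*) with probability $\eta_e$, and otherwise $5e$.
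- Arm $b_e$ has value $5e+3$ (*high*) with probability $p_e$, and otherwise $5e+1$.
- Arm $c_e$ has value $5e+2$.

The high bits have threshold $4L$. Each of these $3n$ arms also has an independent *top* bit, with probability $q$ and threshold $5L$. If this bit is set, the value becomes $10K-j$, where $j$ is the arm's position in the list $a_1,b_1,c_1,a_2,\dots$. The last two arms, $a_{n+1}$ and $z$, have known values $5n+5$ and $10K$.

The first two rounds offer $\{a_1,z\}$. The sequence might offer only $\{z\}$ afterwards, in which case a rival can avoid all mistakes. An algorithm with finite ratio must therefore pull $z$ twice. Our rival pulls $a_1$ twice.

The *lead* on an arm is the rival's number of pulls minus the algorithm's. To *advance* arm $i$ to $m$ means to offer $\{i\}$ until the algorithm has pulled it $m$ times. This changes no lead and causes no mistake.

**Step 2: One stage.** Stage $e$ begins with a lead $d=d_e$ on $a=a_e$, where $d_1=2$. The arms $b=b_e$ and $c=c_e$ have not been pulled. The stage has three parts.

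(i) Advance $a$ to $4L-d$, so that the rival knows whether $a$ is high. Offer $\{a,b\}$ for $d-1$ rounds. The rival pulls $a$ if it is high, and otherwise $b$. Let $u$ be the algorithm's number of pulls of $a$ in these rounds.

(ii) Advance $b$ to $4L-u$. If $a$ is low, the rival now knows whether $b$ is high. Offer $\{b,c\}$ for $u$ rounds. The rival pulls $b$ if $a$ is low and $b$ is high, and otherwise $c$. Let $v$ be the algorithm's number of pulls of $b$ in these rounds.

Let $d_{e+1}$ be the sum of the positive leads on the three arms at this point:

| Case | $a$ | $b$ | $c$ | $d_{e+1}$ |
|---|---|---|---|---|
| $a$ low, $b$ low | $d-u$ | $u-v$ | $v$ | $d$ |
| $a$ low, $b$ high | $d-u$ | $2u-v$ | $\le0$ | $d+(u-v)$ |
| $a$ high | $2d-1-u$ | $\le0$ | $v$ | $2d-1-(u-v)$ |

(iii) Advance $a$ and $b$ to $4L$. The algorithm's history now determines the case. Take in turn each $i\in\{a,b,c\}$ with a positive lead $D$. Advance $i$ to $5L-D$, so that the rival knows its top bit. Offer $\{i,a_{e+1}\}$ until the algorithm has pulled $i$ another $D$ times, for at most $L$ rounds. The rival pulls $i$ if its top bit is set, and otherwise $a_{e+1}$. Halt if the top bit is revealed to be set, or if $L$ rounds do not suffice (a *timeout*).

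Without a halt, the next stage begins with lead $d_{e+1}$ on $a_{e+1}$. After a halt or after stage $n$, only $\{z\}$ is offered.

The table gives $d_{e+1}\le2d_e-1$, so every $d_e$ is at most $\bar d\le L/2$. Arm $a_e$ starts its stage with at most $3L$ pulls by the algorithm, so all advances are feasible. The algorithm pulls each arm at most $5L$ times during the stages, so they fit within $T$ rounds.

**Step 3: Growth of the lead.** Both high bits stay locked for the algorithm until its last choice in (ii) has been made. They are therefore independent of $(d,u,v)$. Since $(1-\eta_e)p_e=\eta_e$, the table gives
$$\mathbb E[d_{e+1}-1\mid d,u,v]=(1+\eta_e)(d-1).$$
For stages not reached, define $d_{e+1}-1=(1+\eta_e)(d_e-1)$. Then
$$\mathbb E[d_e-1]=\prod_{f<e}\frac{f+6}{f+4}=\frac{(e+4)(e+5)}{30}.$$

**Putting it all together.** The rival never errs in (iii). If no top bit of the stage is set, it errs only in (ii), and only when $a$ and $b$ are both high. Hence
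$$M(\text{rival})\le2+6qn\bar d+\sum_{e=1}^n\eta_ep_e\,\mathbb E[d_e-1]\le3+\frac{4n}{15}<4n .$$

At a timeout, the top bit of $i$ is still locked for the algorithm. With conditional probability $q$ it is set, and the algorithm has just made at least $L/2$ mistakes. So if a timeout has probability above $1/(n\bar d)$, then $M(\mathrm{ALG})\ge n^3/2$.

Suppose instead that a timeout has probability at most $1/(n\bar d)$. When there is no timeout and no top bit is set, part (iii) of stage $e$ contains $d_{e+1}$ mistakes. Thus
$$M(\mathrm{ALG})\ge\sum_{e=1}^n\mathbb E[d_{e+1}]-n\bar d\Big(Kq+\frac1{n\bar d}\Big)\ge\frac{n^3}{90}+2n-\frac76 .$$
In both cases the ratio exceeds $n^2/360$. □

### 5.3 PROOF OF THEOREM 3

**Step 1: The instance.** Let $K=s+2$, let $N\to\infty$, and put $\lambda_i=2^{i-K}$. Each arm $i<K$ is *good* with probability $1/N$, and then has mean $1-\lambda_i$. Otherwise its mean is $i\delta$. Arm $K$ has mean $K\delta$.

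Let $L_1=N$ and $L_{i+1}=\lambda_i^{-L_i}$. Block 1 offers $\{1,K\}$ for $L_1$ rounds. For $j=2,\dots,K$, block $j$ offers $[j]$ for $L_j$ rounds, and is followed by a *pause* that offers $[j-1]$ for $L'$ rounds. Choose $L'$ so that the total length satisfies $2^{-L'}T\le1$, and put $\delta=1/(KT^2)$.

**Step 2: The rival.** The rival pulls arm 1 in block 1. Afterwards it pulls the lowest-indexed available arm that has produced a success, or the highest-indexed available arm if there is none. Successes of arms that are not good add at most $KT^2\delta=1$ to its expected mistakes, so we may ignore them.

If no arm is good, the rival makes no mistake after block 1. Otherwise, let $i$ be the first good arm. The rival errs in block $i+1$ only if $i$ failed throughout block $i$, at expected cost at most $\lambda_i^{L_i}L_{i+1}=1$. It errs later only if $i$ also fails throughout the following pause, at expected cost at most 1. Hence $M(\text{rival})\le N+3$.

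**Step 3: The algorithm.** We may assume that its ratio is at most $2K$. Fix its random seed, and follow its pulls when all rewards are zero. Let $x_0$ be the number of pulls of $K$ in block 1. For $1\le i<K$, let $x_i$ be the number of pulls of $i$ in block $i+1$.

The sequence might offer only $\{K\}$ after block 1. Always pulling $K$ then costs one expected mistake, whereas the algorithm pays at least $(1-o(1))(N-\mathbb E[x_0])$. Therefore $\mathbb E[x_0]=N-\mathcal O(K)$.

By the end of block $i+1$, arm $i$ has been pulled at most $L_i-x_{i-1}+x_i$ times. Suppose that, for some $i$, the seed has $x_i<N$ and $x_i\le x_{i-1}-\sqrt N$. The event that only $i$ is good and all rewards so far are zero then contributes at least
$$\frac{1-o(1)}N\,\lambda_i^{L_i-x_{i-1}+x_i}\,(L_{i+1}-x_i)\ \ge\ (1-o(1))\frac{2^{\sqrt N}}{2N}$$
expected mistakes. Since $M(\mathrm{ALG})\le2K(N+3)$, such seeds have probability $o(1)$. For every other seed, induction gives $x_i\ge x_0-i\sqrt N$.

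With probability $1-o(1)$, no arm is good and all rewards are zero. All the pulls counted by $x_1,\dots,x_{K-1}$ then have $i_t<i_t^*$. Hence
$$\sum_t\mathbb P(i_t<i_t^*)\ge(K-1-o(1))N .$$
This proves the bound $s+1$ for every algorithm, and (3) doubles it for TS. □

## 6 CONCLUDING REMARKS

Each additional sleeping arm essentially doubles the worst-case ratio between the mistakes of Thompson Sampling and those of the best informed policy. Sampling from the upper tail of the posterior reduces the ratio to $\mathcal O(s^2)$, which is the optimal order under adaptive availability.

Two gaps remain. Under fixed availability, we have only placed the best ratio over all algorithms between $s+1$ and $(2s+3)^2$. For Bernoulli rewards, we have only placed the ratio of TS between $2(s+1)$ and $2^{s+2}-1$, because our exponential example uses other reward distributions. All our lower bounds also use tailored priors and long horizons, so they leave open whether TS-SMAB has a constant ratio under the uniform prior.
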